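# Retrieval with Pooled Experts: The Case of Algebraic Queries and a Counterexample to the Panigrahy–Talwar–Wieder Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier used as a retriever has one output per document, so it must be evaluated sparsely when the corpus is large. The usual remedy is to route each query to a few clusters of documents. Panigrahy, Talwar and Wieder (2010) conjectured that every data structure needs locality of this kind: if the query–document graph expands well, then near-linear space and subpolynomial query time cannot be achieved together.

We disprove this conjecture. In our counterexample, a document is a polynomial over a prime field, and a query lists its first few derivatives at an arbitrary point. For suitable parameters, documents have polylog$(N)$ bits and the graph has nearly maximal robust expansion. Yet for every fixed $\varepsilon>0$ and every corpus of $N$ documents, a deterministic retriever with $O(N^{1+\varepsilon})$ bits answers every query in polylog$(N)$ time. It fits one differential equation to the whole corpus and evaluates that equation by pooling the outputs of table-lookup experts. The dynamic version of the conjecture also fails when update cost is measured in amortized cell probes.

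On random corpora from the same family, a polynomial-size hierarchical mixture of experts whose branches do not communicate must read $\Omega(N/\log N)$ bits, or nominate that many documents, to achieve constant recall. Finally, we train near-linear-size pooled classifiers from labeled queries alone, assuming independent documents, a well-spread query distribution, and a low-dimensional, low-degree algebraic model for each document's queries. Our results concern finite fields and give no new bound for Euclidean or Hamming search.

## 1 Introduction

Retrieval-augmented generation usually finds documents by comparing embeddings. Fofonjka et al. (2025) propose to train this comparison instead. Their Classifier-as-Retriever (CaR) treats documents as class labels and learns to map a query to its label. Since the classifier grows with the corpus, they suggest clustering the documents and routing queries through a hierarchical mixture of experts (MoE). They leave the analysis of this design open.

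Routing depends on a geometric property: a small region of query space must be associated with a small part of the corpus. Panigrahy, Talwar and Wieder (2010), whom we abbreviate PTW, measured the failure of this property by the *robust expansion* of the query–document graph. They proved that expansion forces large space when a query makes very few memory accesses. They then conjectured that, for any number of accesses, the product of space overhead and query time is at least a fixed power of the expansion.

**Motivation.** The appeal of a trained retriever is that it can represent relations that similarity search misses. If the PTW conjecture held, this freedom would be of limited use at scale, because no compact, sparsely evaluated classifier could handle a relation without locality. We therefore ask:

> *Can a retriever of near-linear size read only polylogarithmically many parameters per query, even when queries and documents have no locality for a router to exploit?*

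**Contributions.** We show that it can for natural algebraic relations over prime fields.

- We construct a retriever for *fingerprint queries*, which identify a polynomial by its derivatives at a point. For documents of polylog$(N)$ bits and queries containing a sufficiently large constant number of derivatives, it uses $O(N^{1+\varepsilon})$ bits and polylog$(N)$ time. It is deterministic and correct for every corpus and every query (Theorem 5.3).

- We *disprove the static PTW conjecture*. The product of space overhead and query time can be $N^{o(1)}$ while robust expansion is $N^{1-o(1)}$. We also disprove their dynamic conjecture for amortized updates in the cell-probe model (Corollary 5.4).

- We separate *pooled experts from hierarchical experts*. On random corpora from the same family, polynomial-size trees with noncommunicating branches need nearly linear work for constant recall, however their gates and experts are trained (Theorem 5.5).

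- We give a *training procedure that sees only labeled queries*. It applies when documents are independent, each document's queries lie in the image of an unknown low-degree map in few variables, and the query distribution is well spread (Theorem 5.6). This extends the separation to random instances in the rank metric.

## 2 Related Work

### 2.1 Classifiers and Mixtures of Experts for Retrieval

Hierarchical MoEs go back to Jordan and Jacobs (1994). Learned partitions and partition trees for nearest neighbor search are studied by Dong et al. (2020) and by Khanna, Padaki and Waingarten (2026). In these retrieval methods, each branch is responsible for part of the corpus. In our construction, a table entry typically depends on the whole corpus and is useful only in combination with other entries. Our gates are fixed hash functions, as in the hash layers of Roller et al. (2021).

### 2.2 Near Neighbor Search and Expansion

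PTW prove cell-probe lower bounds whose dependence on expansion weakens exponentially with the number of probes. Their Conjectures 1.6 and 1.7 would remove this loss, and they support the conjectures with a lower bound for dynamic structures of low contention. For Euclidean and Hamming search, tight bounds are known for data-dependent hashing (Andoni and Razenshteyn 2016) and for list-of-points structures (Andoni et al. 2017). We know of no earlier counterexample to either conjecture.

Our supporting lower bound for trees uses the second-moment analysis of tree percolation (Lyons 1992), in the manner of the group Steiner rounding of Garg, Konjevod and Ravi (2000).

### 2.3 The Polynomial Method

Our retriever combines three existing ideas.

1. Interpolating a differential equation and solving it by power series comes from the list decoding of multiplicity codes (Kopparty 2015). The fingerprint graph itself was studied as an expander by Kalev and Ta-Shma (2022) and by Chattopadhyay et al. (2024).
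2. Lifting curves to their derivatives and counting exceptional points comes from bounds on curve tangencies (Ellenberg, Solymosi and Zahl 2016; Zahl 2020).
3. Evaluating a stored polynomial from tables modulo small primes is due to Kedlaya and Umans (2011); see also Lin, Mook and Wichs (2023). Lemma B.1 is a version of their result, which we prove for completeness.

Applying the third idea directly to the product of the documents' defining equations gives roughly quadratic space, which is consistent with the PTW conjecture. Our contribution is to reach near-linear space with worst-case correctness, and thereby to contradict it. Vanishing polynomials, which we also use in Theorem 5.6, were proposed as classification features by Livni et al. (2013).

## 3 Methodology

We define the two retriever models in Sec. 3.1 and the query family in Sec. 3.2. Secs. 3.3 and 3.4 describe training and inference. Logarithms are base two unless written $\ln$.

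### 3.1 Pooled and Hierarchical Retrievers

A *retrieval distribution* is a joint law of a document $U$ and a query $X$ on finite sets, with marginals $\nu$ and $\mu$, respectively. A random corpus consists of independent documents $U_0,\dots,U_{N-1}\sim\nu$. A test query is drawn from the conditional law of $X$ given $U_Y$, where the label $Y$ is uniform. For a query set $A$, we write
$$\pi(A\mid u)=\Pr[X\in A\mid U=u].$$

A **pooled retriever** consists of a trained array and a fixed program with random access to it. The program may combine everything it reads, so this is an ordinary data structure. Its *size* is the number of stored bits. Its *time* counts bit operations, and hence bounds both its active parameters and its cell probes.

A **hierarchical retriever** is a finite rooted ordered tree in which each node $v$ stores a nonempty bit string $\theta_v$. The *history* of $v$ consists of the strings and child indices on the path from the root to $v$, including $\theta_v$. Every query reaches the root. At each node it reaches, a function of the query and the history selects children to visit and labels to nominate. These functions are fixed before the corpus is drawn and are otherwise arbitrary. The tree and its strings may depend on the corpus in any way.

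Let $A_v$ be the set of queries that reach $v$, and let $A_v^i\subseteq A_v$ be those for which $v$ nominates $i$. The size of the retriever is $\sum_v|\theta_v|$, and its query costs are
$$
Q=\sum_v|\theta_v|\,\mu(A_v),\qquad K=\sum_{v,i}\mu(A_v^i).
$$
Thus $Q$ is the average number of bits read and $K$ is the average number of nominations, for a query drawn from $\mu$. Each is at most the corresponding worst-case budget. The *recall* is the probability that the true label of a test query is nominated.

This model includes the hierarchical CaR proposal at any finite precision. The frozen encoder belongs to the fixed functions, and a shared trained adapter is stored at the root. The model also permits overlapping clusters and visits to several children. It excludes comparisons between different branches during the search, such as global beam pruning.

### 3.2 Fingerprint Queries

Fix integers $1\le\ell<s$ and a prime $p\ge s$. A document is a string of $s$ symbols from $\mathbb F_p$, viewed as a polynomial $g\in\mathbb F_p[z]$ of degree less than $s$. Its length in bits is
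$$\Lambda=s\lceil\log p\rceil .$$
Its *fingerprint with key* $t\in\mathbb F_p$ is
$$
J_g(t)=\bigl(t,\ g(t),\ g'(t),\dots,g^{(\ell-1)}(t)\bigr)\in\mathbb F_p^{\ell+1}.
$$
We say that $g$ *matches* a query $x$ if $x=J_g(t)$ for some $t$. This relation defines the bipartite *fingerprint graph*. The *fingerprint distribution* draws $g$ and $t$ independently and uniformly, so both of its marginals are uniform.

The key is unknown during training. The two direct solutions are to check all $N$ documents at query time or to store all $Np$ fingerprints. We will take $p$ superpolynomial in $N$.

### 3.3 Fitting a Differential Equation to the Corpus

Let $\mathcal D$ be a set of $N$ documents. Choose $1\le r\le\ell$ and put
$$\Delta=\lfloor(Nrs)^{1/r}\rfloor+1.$$
If $p<\Delta$, we simply store all $Np$ fingerprints. Assume from now on that $p\ge\Delta$.

For $F\in\mathbb F_p[z,y_0,\dots,y_{r-1}]$, define
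$$
F[g]=F\bigl(z,g(z),\dots,g^{(r-1)}(z)\bigr)\in\mathbb F_p[z].
$$
For a query $x$, the value $F(x)$ uses the first $r+1$ coordinates of $x$, so $F(J_g(t))=F[g](t)$.

Training first solves a linear system for a nonzero $F_0$, of degree less than $\Delta$ in each variable, such that
$$
F_0[g]=0\qquad\text{for every }g\in\mathcal D. \tag{1}
$$
It then differentiates repeatedly. While $F_j$ involves a $y$-variable, let $m_j$ be the largest index of such a variable and set
$$
F_{j+1}=\partial F_j/\partial y_{m_j}. \tag{2}
$$
The chain ends at a nonzero polynomial $F_h\in\mathbb F_p[z]$ (Lemma B.2).

A pair $(g,t)\in\mathcal D\times\mathbb F_p$ is *exceptional* if some $F_j[g]$ is a nonzero polynomial that vanishes at $t$. We store three things:

- evaluation tables for $F_0,\dots,F_h$, together with the indices $m_j$;
- a balanced search tree of the exceptional pairs, keyed by $J_g(t)$;
- a balanced search tree of the documents and their labels.

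### 3.4 Inference with Pooled Experts

Given $x$, the retriever first searches the exceptional pairs. If it finds none, it uses bisection to find an index $j$ with
$$F_j(x)=0\ne F_{j+1}(x).$$
The query is then a nonsingular initial condition for the differential equation $F_j[g]=0$. The retriever recovers the remaining Taylor coefficients of $g$ one at a time and looks up the result. Appendix A gives the full algorithm.

For example, every document $g=cz^2$ satisfies Eq. (1) with $F_0=zy_1-2y_0$. Here $F_1=z$, and the only exceptional key is $t=0$. At any other key, the equation gives the next Taylor coefficient as $y_1/(2t)$.

In general, $F_j$ can have more than $N$ coefficients, so the retriever cannot afford to read it. It instead stores tables modulo several small primes. The query selects a few entries, and a fixed weighted sum of those entries, followed by modular reduction, gives the required value. Each evaluation is therefore a sparse MoE layer with constant experts and a corpus-independent gate.

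## 4 Scalability Remarks for Future Directions

### 4.1 Distributed Corpora

Clients with disjoint corpora can train separate retrievers without communication. Their total size still satisfies the bound of Theorem 5.3, while the query work is multiplied by the number of clients. The retriever stores its documents, so we make no differential privacy claim.

### 4.2 Training Time and Real-Valued Embeddings

Training takes polynomial time, and we do not know a near-linear-time method. Our dynamic result therefore counts amortized cell probes, and the version with worst-case update cost remains open.

The construction also relies on exact algebraic identities. It does not settle the PTW conjecture restricted to Euclidean or Hamming space, nor does it show that gradient training finds such retrievers.

## 5 Complexity Analysis

We state the conjectured relations in Sec. 5.1, our distributional assumptions in Sec. 5.2, and the results in Sec. 5.3. Supporting proofs are in Appendices B–D.

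### 5.1 Expansion Relations

Following PTW, define the robust expansion of a retrieval distribution by
$$
\Phi(\delta,\gamma)=\min\left\{\frac{\nu(B)}{\mu(A)}:\ 0<\mu(A)\le\delta,\ \ \Pr[X\in A,\,U\in B]\ge\gamma\mu(A)\right\}.
$$
In their *graph neighbor search* problem, each of $N$ stored documents carries a bit. A query adjacent to exactly one stored document must return that document's bit. An instance is *weakly independent* if a random query is adjacent to an independent random document with probability at most $\gamma_0/N$, for a small absolute constant $\gamma_0$.

PTW's Conjecture 1.6 states that, on a weakly independent instance, every randomized structure with $m$ cells of $w$ bits and $\tau$ probes satisfies
$$
\frac{mw}{N}\,\tau\ \ge\ \Phi\!\left(\frac1m,\frac1{2\tau}\right)^{\Omega(1)}. \tag{3}
$$
Their Conjecture 1.7 states that every dynamic structure with update cost $\tau_U$ satisfies
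$$
\tau_U\,\tau\ \ge\ \Phi\!\left(\frac1{N\tau_U},\frac1{2\tau}\right)^{\Omega(1)}. \tag{4}
$$

### 5.2 Assumptions

Our main upper bound needs no distributional assumption. The first assumption below expresses a lack of locality and is used for lower bounds.

**Assumption 5.1 (Mixing).** For every query set $A$,
$$\operatorname{Var}_{U\sim\nu}\,\pi(A\mid U)\le\lambda\,\mu(A).$$

By Lemma B.5, the fingerprint distribution satisfies this with $\lambda=1/p$ when $s\ge2\ell$. The second assumption is used only for training from labeled queries.

**Assumption 5.2 (Algebraic query model).** Queries lie in $\mathbb F_p^d$. Given $U=u$, the query lies in the image of a polynomial map $G_u:\mathbb F_p^k\to\mathbb F_p^d$ of total degree at most $e$, where $k,e\ge1$ and $d\ge2k$. Moreover, $\mu(x)\le\kappa p^{-d}$ for every query $x$.

### 5.3 Main Results

**Theorem 5.3 (Worst-case fingerprint retrieval).** *Let $1\le r\le\ell<s\le p$, with $p$ prime, and let $\Lambda=s\lceil\log p\rceil$. For every set of $N$ documents there is a deterministic pooled retriever with*
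$$
\text{size } N^{1+O(1/r)}\Lambda^{O(r)}\qquad\text{and}\qquad\text{time }\Lambda^{O(r)}.
$$
*On every query, it returns a matching document or correctly reports that none exists. Training takes time polynomial in the size bound. All implied constants are absolute.*

*Proof.* If $p<\Delta$, a search tree of all $Np<N\Delta$ fingerprints satisfies the bounds. Otherwise we use Algorithm 1, which is correct by Proposition B.4.

Since $N\le p^s$, we have $\log N\le\Lambda$ and $\log\Delta=O(\Lambda)$. Lemma B.2 gives at most $r\Delta$ polynomials and at most $Nr^2s\Delta^2$ exceptional pairs. Apply Lemma B.1 with $n=r+1$ and $L=O(\Lambda)$. Each polynomial then occupies $\Delta^{r+O(1)}\Lambda^{O(r)}$ bits. The inequality $\Delta\le2(Nrs)^{1/r}$ gives the claimed size.

A query makes $O(1+\log h+s)=O(\Lambda)$ polynomial evaluations, each in time $\Lambda^{O(r)}$. Its remaining work takes time $\Lambda^{O(1)}$. Training consists of Gaussian elimination, differentiation, filling the tables, and finding the exceptional keys. The last step is root finding over $\mathbb F_p$, which takes expected polynomial time by the standard Las Vegas algorithm. The training-time bound is therefore in expectation over that algorithm's coins; the resulting retriever is deterministic and always correct. ∎

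For the following consequences, the *standard family* is the fingerprint graph with
$$
\ell=\lceil\sqrt{\log N}\,\rceil,\qquad s=2\ell,\qquad \log^2N\le\log p\le2\log^2N .
$$
Its documents have $\Lambda=O(\log^{5/2}N)$ bits. We use cells of $w=\Lambda$ bits.

**Corollary 5.4 (Failure of the expansion conjectures).** *For all sufficiently large $N$, the standard family is weakly independent and has the following deterministic structures, each correct on all inputs.*

1. *For every fixed $\varepsilon\in(0,1]$, a structure of size $O(N^{1+\varepsilon})$ and time $(\log N)^{O(1/\varepsilon)}$.*
2. *A static structure with*
$$
\frac{mw}{N}\,\tau\le2^{O(\sqrt{\log N\log\log N})}
\qquad\text{and}\qquad
\Phi\!\left(\frac1m,\frac1{2\tau}\right)\ge N^{1-o(1)}.
$$
3. *A dynamic cell-probe structure for at most $N$ documents, supporting insertions and deletions at amortized cost $\tau_U$, with*
$$
\tau_U\,\tau\le2^{O(\sqrt{\log N\log\log N})}
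\qquad\text{and}\qquad
\Phi\!\left(\frac1{N\tau_U},\frac1{2\tau}\right)\ge N^{1-o(1)}.
$$

*In particular, Eq. (3) is false, and Eq. (4) is false for amortized cell-probe updates.*

*Proof.* An independent random document matches a given query with probability $p^{-\ell}=o(1/N)$, which gives weak independence.

For part 1, apply Theorem 5.3 with $r=\lceil C/\varepsilon\rceil$ for a sufficiently large absolute constant $C$.

For parts 2 and 3, take $r=\lceil\sqrt{\log N/\log\log N}\rceil\le\ell$. Then
$$N^{O(1/r)}\Lambda^{O(r)}=2^{O(\sqrt{\log N\log\log N})}.$$
Theorem 5.3 and Proposition B.7 give the cost bounds. We store each document's bit with its label and pad the static structure so that $m\ge N$. Lemmas B.5 and B.6 show that, for every $\delta\le1/N$,
$$
\Phi\!\left(\delta,\frac1{2\tau}\right)\ge\min\left\{\frac{N}{4\tau},\frac{p}{16\tau^2}\right\}=N^{1-o(1)}.\qquad∎
$$

Hierarchical routing behaves very differently on the same family.

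**Theorem 5.5 (Limit of hierarchical routing).** *Let Assumption 5.1 hold. Fix the routing and nomination functions and an integer size bound $S$. With probability at least $1-16S^6N^3\lambda$ over the corpus, every hierarchical retriever of size at most $S$ using those functions satisfies*
$$
\mathrm{recall}\le
\underbrace{\frac{(Q+1)(1+\ln(SN))}{N}}_{\text{parameters read}}
+\underbrace{\frac{K+1}{N}}_{\text{guessing}}.
$$

*Proof.* The event of Lemma C.1 has the stated probability. On that event, Proposition C.3 gives the bound. ∎

Our last result replaces knowledge of the documents by labeled examples.

**Theorem 5.6 (Training from labeled queries).** *Let Assumption 5.2 hold, let the $N\ge2$ documents be independent, and put $L=2de\lceil\log(pN)\rceil$. Suppose the learner knows $p,d,k,e$ and receives $n$ conditionally independent labeled queries per document. It can train a pooled classifier with*
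$$
\text{size }N^{1+O(k/d)}L^{O(d)}\qquad\text{and}\qquad\text{time }L^{O(d)},
$$
*whose expected classification error is at most*
$$
\frac{L^{2k}N^{2k/d}}{n+1}+\frac{\kappa L^2N^{2/d}}{p}.
$$
*Training is polynomial in $n$ and the size bound. The table entries read at inference depend only on the query.*

*Proof.* See Appendix D. ∎

**Discussion.** On the standard family, $S^6N^3\lambda\to0$ for every polynomial $S$. Constant recall therefore requires $Q+K=\Omega(N/\log N)$ for a hierarchical retriever. The pooled retriever has accuracy $1-o(1)$ with $O(N^{1+\varepsilon})$ bits and polylogarithmic time.

Its query cost is also optimal up to the exponent of the logarithm. PTW's Theorem 1.5 states that a structure with success probability at least $1/2$ on a weakly independent instance satisfies
$$m^\tau w/N\ge\Phi(m^{-\tau},\gamma_0/\tau).$$
Suppose $m$ is polynomial and $\tau=o(\log N)$. On the standard family, Lemma B.6 makes the right side at least $\gamma_0m^\tau/(2\tau)$. This forces $w=\Omega(N/\tau)$, a contradiction.

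The separation also occurs in a familiar metric space. Let $U$ be a uniform $D\times D$ matrix over $\mathbb F_p$, and let $X=U+ab^{\mathsf T}$ for independent uniform vectors $a,b$. Thus a query is a rank-one modification of its document. For $D\ge4$, Assumption 5.2 holds with $d=D^2$, $k=2D$, $e=2$ and $\kappa=1$. Assumption 5.1 holds with $\lambda=p^{-2}$ by Lemma B.5.

Fix $D$ and take $p$ as in the standard family. With $N^{O(1/D)}$ examples per document, Theorem 5.6 gives error $o(1)$, size $N^{1+O(1/D)}$ and polylogarithmic time. Polynomial-size hierarchical retrievers again need $Q+K=\Omega(N/\log N)$ for constant recall.

## 6 Conclusion

We constructed a near-linear-size retriever with polylogarithmic query time for an explicit family of strongly expanding query–document graphs. This disproves the static PTW conjecture and the amortized cell-probe form of the dynamic conjecture. Lower bounds of the conjectured strength must therefore use more about a problem than its expansion.

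For classifier-based retrieval, the results show that the way experts are combined can matter by a nearly linear factor. On the algebraic distributions studied here, noncommunicating branches save at most a logarithmic factor over one unit of work per document, while pooled experts need only polylogarithmic work.

## Appendix A: Algorithm

**Algorithm 1: Fingerprint retrieval with pooled experts** (for $p\ge\Delta$)

**Train**$(\mathcal D,r)$

1. Find a nonzero $F_0$ with individual degrees below $\Delta$ that satisfies Eq. (1).
2. Form $F_1,\dots,F_h$ by Eq. (2).
3. Build the tables of Lemma B.1 for each $F_j$.
4. Store the exceptional pairs and the documents in balanced search trees.

**Retrieve**$(x)$, where $x=(t,y_0,\dots,y_{\ell-1})$

1. If an exceptional pair has fingerprint $x$, return its document.
2. If $F_0(x)\ne0$ or $F_h(x)=0$, return "none."
3. Bisect $[0,h]$, keeping a left endpoint whose polynomial vanishes at $x$ and a right endpoint whose polynomial does not. This gives $j$ with $F_j(x)=0\ne F_{j+1}(x)$. Put $m=m_j$.
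4. Put $\xi=z-t$ and $g_\ell=\sum_{i<\ell}y_i\xi^i/i!$.
5. For $i=\ell,\dots,s-1$, evaluate $F_j[g_i]$ modulo $\xi^s$ and set
$$
g_{i+1}=g_i+c_i\xi^i,\qquad
c_i=-\frac{(i-m)!}{i!\,F_{j+1}(x)}\,[\xi^{i-m}]\,F_j[g_i]. \tag{5}
$$
6. Return $g_s$ if it belongs to $\mathcal D$. Otherwise return "none."

Here $[\xi^a]$ extracts a coefficient. Step 3 maintains its invariant without any monotonicity in the values $F_j(x)$.

## Appendix B: Lemmas and Propositions

We begin with the tables that implement one pooled layer.

**Lemma B.1 (Evaluation tables, after Kedlaya and Umans).** *Let $F\in\mathbb F_p[Y_1,\dots,Y_n]$ have individual degrees below $\Delta\ge2$. Let $s\ge1$, and let $L$ be an integer with*
$$L\ge\max\{2,\ n,\ s\log p,\ \log\Delta\}.$$
*There are tables of $\Delta^{n+O(1)}L^{O(n)}$ bits from which $F$ can be evaluated at any point of $(\mathbb F_p[\xi]/(\xi^s))^n$ in time $L^{O(n)}$. The entries read depend only on the point. The tables can be built in time polynomial in their size bound.*

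*Proof.* Set
$$
a=\left\lceil\frac{\log\Delta}{n\log L}\right\rceil,\qquad b=\lceil\Delta^{1/a}\rceil.
$$
Then
$$
a\le L,\qquad b\le L^n,\qquad b\le2\Delta^{1/a},\qquad L^{na}\le\Delta L^n. \tag{6}
$$
Write each exponent in base $b$, and replace $Y_i^{b^j}$ by a new variable $Y_{i,j}$ for $0\le j<a$. Lift the coefficients to $\{0,\dots,p-1\}$. This gives an integer polynomial $\widetilde F$ in $na$ variables with individual degrees below $b$.

Let $P=C_0nabL$ for a sufficiently large absolute integer $C_0$. For each prime $q\in(P,2P]$, store all values of $\widetilde F$ modulo $q$ on $\mathbb F_q^{na}$. By Eq. (6), the number of entries is at most
$$
P(2P)^{na}\le P\,\Delta^n(4C_0L^3)^{na}=\Delta^{n+O(1)}L^{O(n)}.
$$
Each entry has $O(\log P)$ bits and can be computed by direct evaluation.

Given an evaluation point $(y_1,\dots,y_n)$, compute all $y_i^{b^j}$ in $\mathbb F_p[\xi]/(\xi^s)$. Lift them to integer polynomials $\widetilde y_{i,j}(\xi)$ of degree below $s$, with coefficients in $\{0,\dots,p-1\}$. Define
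$$
H(\xi)=\widetilde F\bigl((\widetilde y_{i,j}(\xi))_{i,j}\bigr)\in\mathbb Z[\xi].
$$
The desired value is $H$ modulo $(p,\xi^s)$. We have $\deg H<nabs\le P$. The coefficients of $H$ are nonnegative and at most
$$
H(1)\le b^{na}\,p\,(sp)^{nab}\le2^{4nabL}.
$$
By Chebyshev's estimates, the product of the primes in $(P,2P]$ is $2^{\Omega(P)}$. It therefore exceeds this coefficient bound when $C_0$ is large enough.

For each such prime $q$ and each $\omega\in\{0,\dots,P-1\}$, one table entry gives $H(\omega)\bmod q$. Interpolation gives $H\bmod q$, and Chinese remaindering gives $H$. This uses at most $P^2$ entries and $P^{O(1)}=L^{O(n)}$ time. ∎

Interpolation and Chinese remaindering are linear. Each coefficient of $H$ is thus a fixed weighted sum of the entries read, reduced modulo the product of the primes.

**Lemma B.2 (Corpus equation and exceptions).** *Suppose $p\ge\Delta$. A polynomial $F_0$ as in Sec. 3.3 exists. Its chain ends at a nonzero $F_h\in\mathbb F_p[z]$, with $1\le h\le r(\Delta-1)$. Each document has at most $r^2s\Delta^2$ exceptional keys.*

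*Proof.* If $F$ has individual degrees below $\Delta$, then
$$
\deg F[g]\le(\Delta-1)\bigl(1+r(s-1)\bigr)<rs\Delta. \tag{7}
$$
Hence Eq. (1) imposes at most $Nrs\Delta$ homogeneous linear constraints on $\Delta^{r+1}$ coefficients. A nonzero solution exists because $\Delta^r>Nrs$.

All individual degrees are below $p$. Differentiating with respect to a variable that occurs therefore gives a nonzero polynomial. Each step lowers the total degree in the $y$-variables, so $h\le r(\Delta-1)$. A nonzero polynomial in $z$ alone cannot satisfy Eq. (1), so $h\ge1$.

Finally, the chain has at most $r\Delta$ members. By Eq. (7), each nonzero $F_j[g]$ has fewer than $rs\Delta$ roots. ∎

The next lemma is the power-series step from the decoding of multiplicity codes.

**Lemma B.3 (Recovering Taylor coefficients).** *Let $x=J_g(t)$ and $j<h$. If $F_j[g]=0$ and $F_{j+1}(x)\ne0$, then Steps 4 and 5 of Retrieve produce $g_s=g$.*

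*Proof.* We show by induction that $g_i$ is the Taylor expansion of $g$ at $t$ truncated below degree $i$. This holds for $i=\ell$.

Suppose it holds for some $i<s$, and write $g=g_i+c\xi^i+O(\xi^{i+1})$. Let $m=m_j\le r-1<i$. Modulo $\xi^{i-m+1}$, we have
$$
g^{(a)}\equiv g_i^{(a)}\quad(a<m),\qquad
g^{(m)}\equiv g_i^{(m)}+c\,\frac{i!}{(i-m)!}\,\xi^{i-m}.
$$
The polynomial $F_j$ involves no $y_a$ with $a>m$. Expand it in $y_m$. Terms of order two or higher in the correction vanish, since $2(i-m)\ge i-m+1$. Also, $F_{j+1}[g_i](t)=F_{j+1}(x)$. Therefore
$$
0=F_j[g]\equiv F_j[g_i]+F_{j+1}(x)\,c\,\frac{i!}{(i-m)!}\,\xi^{i-m}
\pmod{\xi^{i-m+1}}.
$$
The factorials are invertible because $i<s\le p$. Comparing coefficients gives $c=c_i$ in Eq. (5). Evaluation modulo $\xi^s$ suffices because $i-m<s$. ∎

**Proposition B.4 (Correctness).** *Retrieve returns a matching document if one exists, and returns "none" otherwise.*

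*Proof.* A document returned in Step 1 matches $x$ by construction. A document returned in Step 6 also matches, since Step 5 preserves the first $\ell$ Taylor coefficients.

Now suppose $x=J_g(t)$ for some $g\in\mathcal D$, and Step 1 returns nothing. Then $(g,t)$ is not exceptional, so for every $j$,
$$
F_j(x)=0\quad\Longleftrightarrow\quad F_j[g]=0.
$$
In particular, $F_0(x)=0$ and $F_h(x)\ne0$, so the algorithm reaches Step 3. The index found there satisfies the hypotheses of Lemma B.3. Hence Step 6 returns $g$. ∎

We next verify the expansion properties.

**Lemma B.5 (Mixing).** *The fingerprint distribution with $s\ge2\ell$ satisfies Assumption 5.1 with $\lambda=1/p$. The rank-one distribution of Sec. 5.3 satisfies it with $\lambda=1/p^2$.*

*Proof.* For distinct $t,t'$, the residues of a uniform $g$ modulo $(z-t)^\ell$ and $(z-t')^\ell$ are independent and uniform, by the Chinese remainder theorem. The fingerprints $J_g(t)$ are therefore pairwise independent, and
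$$
\operatorname{Var}_g\pi(A\mid g)
=\frac1{p^2}\sum_t\operatorname{Var}_g\mathbf 1_A(J_g(t))
\le\frac{\mu(A)}p.
$$
In the rank-one case, conditional expectation is a convolution operator on the additive group of matrices. Its eigenvalue at the character indexed by $M$ is
$$
\mathbb E\exp\!\left(2\pi\mathrm i\,a^{\mathsf T}Mb/p\right)=\Pr[Mb=0]=p^{-\operatorname{rank}M}.
$$
Every nonconstant character has eigenvalue at most $1/p$. Parseval's identity gives the claim. ∎

**Lemma B.6 (Robust expansion).** *Under Assumption 5.1,*
$$
\Phi(\delta,\gamma)\ge\min\left\{\frac{\gamma}{2\delta},\frac{\gamma^2}{4\lambda}\right\}.
$$

*Proof.* For any $A,B$ admissible in the definition of $\Phi$, Cauchy–Schwarz gives
$$
\gamma\mu(A)\le\Pr[X\in A,\,U\in B]\le\mu(A)\nu(B)+\sqrt{\lambda\mu(A)\nu(B)}.
$$
One of the last two terms is at least $\gamma\mu(A)/2$. In the first case, $\nu(B)/\mu(A)\ge\gamma/(2\delta)$. In the second, $\nu(B)/\mu(A)\ge\gamma^2/(4\lambda)$. ∎

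Finally, we apply the logarithmic method of Bentley and Saxe (1980).

**Proposition B.7 (Updates).** *In the setting of Theorem 5.3, an initially empty set of at most $N$ documents can be maintained with $N^{O(1/r)}\Lambda^{O(r)}$ amortized cell probes per insertion or deletion, and $\Lambda^{O(r)}$ worst-case probes per query.*

*Proof.* Choose $\rho=N^{O(1/r)}\Lambda^{O(r)}$ so that a static component on $n\le N$ documents has size at most $n\rho$. Computation is free in the cell-probe model, so reading these documents and writing the component costs $O(n\rho)$ probes.

Keep components of capacities $1,2,4,\dots$, and merge their live documents as in a binary counter. A component of capacity $2^j$ is built at most once per $2^j$ insertions. After every $N$ insertions, merge all live documents into a separate base component and reset the counter. The amortized insertion cost is $O(\rho\log(2N))$.

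Store each document's exceptional keys with its record. To delete it, locate its component and remove its record and exceptional pairs from the search trees. By Lemma B.2, this costs $N^{O(1/r)}\Lambda^{O(1)}$ probes. The same bound holds for a component that stores all fingerprints, since then $p<\Delta$.

The polynomial tables need no change: the proof of Proposition B.4 still applies to every remaining document. A query searches all $O(\log(2N))$ components. Since $\log N\le\Lambda$, the stated bounds follow. ∎

## Appendix C: Hierarchical Routing Analysis

Fix $S$ and set $\eta=1/(SN)$. A retriever of size at most $S$ has at most $S$ nodes, so its child indices are at most $S$.

The history of a node $v$ determines the sets $A_v^i$. For each possible child index in $\{1,\dots,S\}$, it also determines the set of queries that would reach that child. We say that $v$ *exposes* label $i$ if
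$$
\pi(A\mid U_i)>\mu(A)+\eta
$$
for $A=A_v^i$ or for one of these $S$ child sets.

A *fragment* is a subtree containing the root, together with its strings and original child indices. It exposes a label if one of its nodes does.

**Lemma C.1 (Small fragments expose few labels).** *Under Assumption 5.1, with probability at least $1-16S^6N^3\lambda$, every possible fragment storing $b\le S$ bits exposes fewer than $b$ labels.*

*Proof.* We may assume $16S^6N^3\lambda<1$. Describe a fragment by listing its bits in preorder. Each bit either continues the current node or starts a new node with a specified parent and child index. There are therefore at most
$$\bigl(2(1+S^2)\bigr)^b\le(4S^2)^b$$
fragments with $b$ bits.

Fix one fragment. By Chebyshev's inequality and a union bound, it exposes a given label with probability at most
$$S(S+1)\lambda/\eta^2\le2S^4N^2\lambda.$$
These events are independent across labels. The probability that it exposes at least $b$ labels is thus at most $(2S^4N^3\lambda)^b$. Summing over all fragments gives
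$$
\sum_{b\ge1}(8S^6N^3\lambda)^b\le16S^6N^3\lambda.\qquad∎
$$

Now fix a corpus and a retriever of size at most $S$, and put
$$a_v=\min\{1,\mu(A_v)+\eta\}.$$
These numbers equal one at the root and do not increase along paths. Sample a fragment $\mathcal T$ by keeping the root and, independently, each child $u$ of a kept node $v$ with probability $a_u/a_v$. Then $\Pr[v\in\mathcal T]=a_v$.

Let $f_i$ be the probability that a query drawn from $\pi(\cdot\mid U_i)$ reaches a node that exposes $i$.

**Lemma C.2 (Sampling an exposing node).** *For every label $i$,*
$$
\Pr[\mathcal T\text{ exposes }i]\ge\frac{f_i}{1+\ln(1/\eta)}.
$$

*Proof.* Assume $f_i>0$. Let $\mathcal G$ consist of the nodes that expose $i$ and have no proper ancestor that does. Assign each query reaching $\mathcal G$ to the first node of $\mathcal G$ that it reaches in a fixed ordering. Let $\phi_v$ be the mass assigned to $v$ under $\pi(\cdot\mid U_i)$. Then $\sum_{v\in\mathcal G}\phi_v=f_i$.

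For every node $u$ on a path from the root to $\mathcal G$,
$$
\sum_{\substack{v\in\mathcal G\\ v\text{ at or below }u}}\phi_v
\le\pi(A_u\mid U_i)\le a_u. \tag{8}
$$
The last inequality is immediate at the root. Elsewhere, it holds because the parent of $u$ does not expose $i$.

Define
$$Z=\sum_{v\in\mathcal G}\frac{\phi_v}{a_v}\mathbf 1[v\in\mathcal T].$$
Writing $v\wedge v'$ for the lowest common ancestor, we have
$$
\mathbb EZ=f_i,\qquad
\mathbb EZ^2=\sum_{v,v'\in\mathcal G}\frac{\phi_v\phi_{v'}}{a_{v\wedge v'}}.
$$
Fix $v\in\mathcal G$, with root path $u_0,\dots,u_h=v$. Telescoping along this path and applying Eq. (8) gives
$$
\begin{aligned}
\sum_{v'}\frac{\phi_{v'}}{a_{v\wedge v'}}
&\le1+\sum_{j=1}^h a_{u_j}\left(\frac1{a_{u_j}}-\frac1{a_{u_{j-1}}}\right)\\
&\le1+\sum_{j=1}^h\ln\frac{a_{u_{j-1}}}{a_{u_j}}
\le1+\ln\frac1\eta.
\end{aligned}
$$
Thus $\mathbb EZ^2\le f_i(1+\ln(1/\eta))$. The result follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

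**Proposition C.3 (Final recall).** *On the event of Lemma C.1, every hierarchical retriever of size at most $S$ satisfies*
$$
N\cdot\mathrm{recall}\le(Q+1)(1+\ln(SN))+K+1.
$$

*Proof.* The sampled fragment stores at most $Q+S\eta\le Q+1$ bits in expectation. Lemmas C.1 and C.2 therefore imply
$$
\sum_i f_i\le(Q+1)(1+\ln(SN)).
$$
If a query for $U_i$ causes $i$ to be nominated, the nominating node either exposes $i$ or does not. The first possibility has probability at most $f_i$. The second has probability at most $\sum_v(\mu(A_v^i)+\eta)$. Summing over labels gives
$$N\cdot\mathrm{recall}\le\sum_i f_i+K+SN\eta,$$
which proves the claim. ∎

## Appendix D: Analysis of Training from Labeled Queries

*Proof of Theorem 5.6.* Define
$$
\Delta=\left\lfloor\bigl(N(de)^k\bigr)^{1/(d-k)}\right\rfloor+1,\qquad R=(de\Delta)^k.
$$
Since $d\ge2k$,
$$
\Delta^d>NR,\qquad \Delta\le LN^{1/(d-k)},\qquad R\le L^{2k}N^{2k/d}. \tag{9}
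$$
Let $V$ be the space of polynomials in $d$ variables with individual degrees below $\Delta$. Its dimension is $\Delta^d$.

For $f\in V$, the polynomial $f\circ G_u$ has total degree below $de\Delta$ in $k$ variables. Consequently, the evaluation functionals on $V$ at all possible queries for $u$ span a space of dimension at most $R$.

Write labels using $\lceil\log N\rceil$ bits. For each position $j$, choose a nonzero $f_j\in V$ that vanishes on every training query whose label has $j$th bit zero. Make this choice using only those queries. The constraints have rank at most $NR<\dim V$, so Gaussian elimination finds such a polynomial.

On a test query $x$, predict that bit $j$ is zero exactly when $f_j(x)=0$. Store each $f_j$ using Lemma B.1 with $s=1$. By Eq. (9), the total size is
$$
\lceil\log N\rceil\,\Delta^{d+O(1)}L^{O(d)}=N^{1+O(k/d)}L^{O(d)}.
$$
The same lemma gives the time bounds and shows that the entries read depend only on $x$.

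It remains to bound the error. Fix the true label $i$.

*Zero bits.* Conditional on $U_i$, its $n$ training queries and the test query are independent and identically distributed. Among their $n+1$ evaluation functionals, at most $R$ lie outside the span of the others. By exchangeability, the test functional lies outside the span of the training functionals with probability at most $R/(n+1)$. Whenever it lies in that span, all zero bits of $i$ are predicted correctly.

*One bits.* If bit $j$ of $i$ is one, then $f_j$ depends only on queries for other documents. The test query is independent of $f_j$ and has law $\mu$. The Schwartz–Zippel lemma and Assumption 5.2 give
$$\Pr[f_j(X)=0]\le\kappa d\Delta/p.$$

The total error is therefore at most
$$
\frac{R}{n+1}+\lceil\log N\rceil\frac{\kappa d\Delta}{p}
\le\frac{L^{2k}N^{2k/d}}{n+1}+\frac{\kappa L^2N^{2/d}}p.\qquad∎
$$
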